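# Differentially Private Distributed Stochastic Optimization with Polynomial Sample Sizes and Unbounded Gradients: A Triple-Logarithmic Law in the Strongly Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Growing sample sizes allow a distributed stochastic optimization algorithm to converge while its privacy budget $\varepsilon$ stays finite over infinitely many iterations. Wang and Zhang showed this when one sampled gradient per iteration may change by at most a known constant. In this paper, one sample per iteration may be replaced arbitrarily, and the best possible convergence rate under pure $\varepsilon$-differential privacy, $\varepsilon\le1$, is determined. The objectives are smooth and $\mu$-strongly convex, and the minimizer lies in a known ball of radius $r_0$. On this ball, the sampled gradients are dominated by a random variable with second moment at most $\sigma^2$. The sample sizes $\gamma_k$ grow like $k^\gamma$ for an arbitrary $\gamma>0$. An algorithm is constructed whose mean-square error is $O\big(\sigma^2\ln\ln\ln k/(\mu^2\varepsilon\gamma_k)\big)$ for all large $k$. Conversely, with at least two agents and $\sigma\ge2\mu r_0$, every private algorithm has worst-case error of at least this order for infinitely many $k$. The two constants differ by a factor depending only on the number of agents, the dimension and the condition number. Finally, algorithms whose budget is a sum of fixed per-iteration budgets cannot even attain $O(\ln k/\gamma_k)$.

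## I. Introduction

Agents that solve an optimization problem together reveal information about their data in every message. Differential privacy [10] limits this leakage, and it has been applied to distributed optimization at least since [4]. When an algorithm runs indefinitely, its estimates must keep improving while the total leakage stays bounded.

Wang and Zhang [1] met both requirements with growing sample sizes $\gamma_k\asymp k^\gamma$. Their cumulative budget covers a change of one sampled gradient in every iteration, provided that each change is at most a constant $C$ in $\ell_1$ norm. Their conditions for convergence with a finite budget imply $\gamma>1/2$, and their mean-square rates are never faster than $k^{-1/2}$. Later work treats nonconvex objectives, quantization and directed graphs [2], [3], and keeps the constant $C$. However, no finite $C$ covers all replacements of a sample even in linear regression. Unusual records therefore receive the weakest protection.

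Unbounded data are well understood when one record of a fixed dataset is protected. For $\varepsilon\le1$, a scalar mean with second moment $\sigma^2$ can be estimated from $m\ge1/\varepsilon$ samples with optimal mean-square error $\Theta(\sigma^2/(\varepsilon m))$ [5], [6]. Nearly optimal rates are also known for heavy-tailed convex optimization [7], [8]. Neither these results nor event-level continual observation [9] cover a change in each of infinitely many batches. Learning from untrusted batches [15] does perturb every batch, but it concerns a single non-private estimate.

Two questions follow. (1) Can $C$ be removed without losing convergence or the finite budget? (2) If so, what is the best rate over all algorithms? This paper answers both for smooth strongly convex problems with polynomial sample sizes and a square-integrable gradient envelope on a known ball (Assumptions 1–3). The contributions are as follows.

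- An algorithm is given that is $\varepsilon$-differentially private against arbitrary replacement of one sample in every iteration, with mean-square error $O(k^{-\gamma}\ln\ln\ln k)$ (Theorems 1 and 2). Compared with [1], it needs no constant $C$ and allows every $\gamma>0$. It is also polynomially faster than the rates of [1] for every $\gamma$ at which those rates come with a finite budget.
- A lower bound of the same order, at infinitely many $k$, is proved for all algorithms when $n\ge2$ and $\sigma\ge2\mu r_0$ (Theorem 3). Compared with a single release from one batch [5], [6], remaining accurate forever costs a factor of order exactly $\ln\ln\ln k$.
- Under the same conditions, adding up fixed per-iteration budgets is shown to cost more than a factor $\ln k$ (Theorem 4). Hence no deterministic tuning of clipping levels and noise scales attains the optimal rate under that accounting.

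Section II formulates the problem. Section III presents and analyzes the algorithm, and Section IV proves the lower bounds. Section V gives an example, Section VI concludes, and Appendix A contains two lemmas.

**Notations:** $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $a_+=\max\{a,0\}$, and $\mathbb I\{\cdot\}$ is an indicator. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Laplace noise of scale $b$ has density $e^{-|y|/b}/(2b)$. For finite measures, $|V|$ is the total mass, $\|V-V'\|_1$ is the $L^1$ distance between the densities, and $V\vee V'$ is the measure whose density is the larger of the two.

## II. Problem formulation

### A. Distributed stochastic optimization

A network of $n$ agents seeks the minimizer $x^*$ of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[\ell_i(x,\xi)],\qquad x\in\mathbb R^d .$$
A sample $\xi$ gives Agent $i$ the sampled gradient $g_i(x,\xi)$.

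**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $x^*\in\mathcal X=\{x:\|x\|\le r_0\}$. We write $\kappa=L/\mu$.

**Assumption 2.** For all $x\in\mathcal X$, $\mathbb E[g_i(x,\xi)]=\nabla f_i(x)$ and $\|g_i(x,\xi)\|\le G_i(\xi)$, where $\mathbb E[G_i(\xi)^2]\le\sigma^2$.

**Remark 1.** Assumption 2 is the usual moment condition in heavy-tailed private optimization [7]. It differs from the variance condition of [1]: it is imposed only on $\mathcal X$, but one envelope $G_i$ must serve all points of $\mathcal X$. The envelope need not be known.

### B. Distributed algorithms

**Assumption 3.** The communication graph is undirected and connected. At iteration $k\ge1$, Agent $i$ receives a batch of $\gamma_k=\lceil a_1(k+a_2)^\gamma\rceil$ samples from $\mathcal D_i$, where $a_1,a_2,\gamma>0$. All samples are independent.

In each iteration the agents compute, exchange messages with their neighbors, and output estimates $x_{i,k}$. An *algorithm* is any randomized rule for doing so that does not use future batches. It may depend on $n,d,\mu,L,r_0,\sigma,\varepsilon$ and the sample sizes. Its worst-case error is
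$$\mathcal E_k=\sup\ \max_i\ \mathbb E\|x_{i,k}-x^*\|^2,$$
where the supremum is over all problems satisfying Assumptions 1 and 2.

### C. Differential privacy

As in [1], the attackers are eavesdroppers on all links and semi-honest agents. Accordingly, the *observation* $\mathcal O_i$ consists of all messages, together with the estimates of all agents other than $i$, at all iterations.

**Definition 1 (Adjacent relation).** Two sample streams of Agent $i$ are adjacent if, for every $k$, their $k$th batches differ in at most one position.

**Definition 2 (Differential privacy).** An algorithm is $\varepsilon$-differentially private if
$$\mathbb P\{\mathcal O_i\in\Upsilon\mid\mathcal S\}\le e^\varepsilon\,\mathbb P\{\mathcal O_i\in\Upsilon\mid\mathcal S'\}$$
for every $i$, all adjacent streams $\mathcal S,\mathcal S'$ of Agent $i$, all fixed streams of the other agents, and every measurable $\Upsilon$.

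**Remark 2.** Definition 1 does not bound the size of a change. It therefore contains the adjacent relation of [1] for all values of $C$ at once.

**Problem of interest:** For $0<\varepsilon\le1$, find the fastest decay of $\mathcal E_k$ that an $\varepsilon$-differentially private algorithm can guarantee for all large $k$.

## III. Differentially private distributed stochastic optimization via layered gradient perturbation

The algorithm splits each sampled gradient into dyadic layers and reports a layer only when its mean is large enough to matter. Essentially only the reported layers consume budget. A finite second moment will imply that their total cost is finite.

Set $\lambda=\varepsilon/10$ and $A=1024\,\kappa d\sigma^2/\lambda$. Epoch $j\ge j_0$ consists of the iterations $k_j<k\le k_{j+1}$, where
$$k_j=\lceil e^{j/(\kappa\gamma)}\rceil,\quad m_j=\gamma_{k_j},\quad K_j=k_{j+1}-k_j-n,\quad \Lambda_j=\ln\ln j,\quad R_j=\sqrt{A\Lambda_j/m_j}.$$
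As $j\to\infty$,
$$\frac{m_{j+1}}{m_j}\to e^{1/\kappa},\qquad \frac{R_{j+1}}{R_j}\to e^{-1/(2\kappa)},\qquad \frac{\ln K_j}{j}\to\frac1{\kappa\gamma}.\tag{1}$$
The integer $j_0$ is chosen so large that every inequality below claimed for large $j$, or for large $j_0$, holds. It depends only on the known parameters. The index $j$ is often dropped from $m,K,\Lambda,R$.

**Channels and layers.** During epoch $j$ all agents hold the same point $z_j\in\mathcal X$. Agent $i$ uses the first $m$ samples of each of the first $K$ batches of the epoch. For each coordinate $r$ and each sign, it forms the *channel*
$$Y=\big(\pm g_i^{(r)}(z_j,\xi)\big)_+ .$$
There are $2d$ channels. Let $Y_{k,l}$ be the value at the $l$th sample of the $k$th of these batches, and let $\langle\cdot\rangle$ denote the average over the $Km$ samples.

The *levels* of epoch $j$ are the numbers $\tau\in\{2^s:s\in\mathbb Z\}$ with
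$$\frac{mR}{j\ln^2j}\le\tau\le\frac{\sigma^2}{R}.$$
Levels exist for large $j$. Denote the extreme ones by $\tau_{\min}$ and $\tau_{\max}$. With $Y^\tau=\min\{(Y-\tau)_+,\tau\}$, we have
$$Y=\min\{Y,\tau_{\min}\}+\sum_\tau Y^\tau+(Y-2\tau_{\max})_+ .\tag{2}$$
Put $w=j\tau/(mR)$ and $\rho=w^{1/10}$. A level is *low* if $w<\ln j$, and *high* otherwise.

**Statistics.** Each channel has the base statistic $v_0=\langle\min\{Y,\tau_{\min}\}\rangle$. It also has one layer statistic for each low level and two for each high level.

| Type | Level | Statistic $v$ | Sensitivity $\delta$ | Threshold $\theta$ |
|---|---|---|---|---|
| I | low | $\langle Y^\tau\rangle$ | $\tau/m$ | $R/\Lambda$ |
| II | high | $\langle Y^\tau\rangle$ | $\tau/m$ | $\rho R$ |
| III | high | $\min\{\rho R,\ F_\tau\}$ | $\tau/(m\rho^2)$ | $R/\rho$ |

Here
$$F_\tau=\frac{\tau}{m\rho^4}\ln\Big[\frac1K\sum_{k=1}^K\prod_{l=1}^m\Big(1+\frac{\rho^4\,Y^\tau_{k,l}}{\tau}\Big)\Big].\tag{3}$$
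Index the layer statistics by $\nu$, and set $\zeta_\nu=(v_\nu-\theta_\nu)/\delta_\nu$. For $t\ge0$, the estimate of a channel is
$$q(t)=v_0+\sum_{\nu\text{ in the channel}}\delta_\nu(\zeta_\nu-t)_+ .$$
The $r$th coordinate of the gradient estimate $\hat g_j(t)$ is the estimate of channel $(r,+)$ minus that of channel $(r,-)$. For an integer $h\ge1$, the *charge* is the following sum over all channels:
$$u_j^h(t)=\sum_{\nu}\frac{\delta_\nu}{R}\min\big\{1,\ e^{\lambda(\zeta_\nu-t)/h^2}\big\}.\tag{4}$$

> **Algorithm 1** (Layered gradient perturbation, Agent $i$)
>
> **Initialization:** Set $z_{j_0}=0$, phase $h=1$ and counter $U=0$. Each phase $h$ has independent secret variables $T_h=h^2(h+E_h)/\lambda$ and $B_h$. Here $E_h$ is exponential with mean 1, and $B_h$ is uniform on $[0,\lambda]$.
>
> **For** $j=j_0,j_0+1,\dots$:
> 1. Compute the statistics at $z_j$ during the first $K_j$ iterations of the epoch.
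> 2. Add $u_j^h(T_h)$ to $U$. If $U>B_h$, the test fails: increase $h$ by one, reset $U=0$, and repeat this step.
> 3. Form the packet $y_{i,j}$ by adding independent Laplace noise of scale $h^2R_j$ to each coordinate of $\hat g_j(T_h)$.
> 4. During the last $n$ iterations, relay all packets of the epoch to the neighbors. Then let $z_{j+1}$ be the projection of $z_j-\frac1{nL}\sum_{i'=1}^ny_{i',j}$ onto $\mathcal X$.
>
> **Output:** $x_{i,k}=z_j$ during epoch $j$, and $x_{i,k}=0$ before epoch $j_0$.

**Remark 3.** The secret shift $T_h$ comes from the sparse vector technique [10]. Stopping when a running charge exceeds a budget is the idea of a privacy filter [11], and an online test for well-behaved streams was used with approximate privacy in [12]. Here the uniform budget $B_h$ and the smoothing in (4) make the stopping time purely private. The logarithm in (3) is reminiscent of Catoni's estimator [13]. Its role here is to lower the sensitivity by pooling many batches.

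### A. Privacy analysis

**Lemma 1.** The following statements hold for large $j$.

(i) For fixed $z_j$, passing to an adjacent stream changes $v_0$ by at most $2R/(j\ln^2j)$, and each $\zeta_\nu$ by at most 1.

(ii) $\sum_\nu\delta_\nu\le\lambda R/8$. A channel has at most $j$ statistics and at most $5\Lambda$ low levels.

(iii) A layer statistic of level $\tau$ satisfies $\theta\ge j^{1/10}\delta$, $\ \theta\ge j^{-1/10}R$, and $\delta/R\le\tau\theta/A$.

*Proof:* (i) At most $K$ of the $Km$ samples change, so an average of values in $[0,\tau]$ moves by at most $\tau/m$. This covers types I and II. It also covers $v_0$, since $\tau_{\min}<2mR/(j\ln^2j)$. Each product in (3) changes by a factor of at most $1+\rho^4$, and so does their average. Type III then follows from $\ln(1+\rho^4)\le\rho^2$.

(ii) The levels sum to at most $2\sigma^2/R$. Hence
$$\sum_\nu\delta_\nu\le \frac{8d\sigma^2}{mR}=\frac{8d\sigma^2R}{A\Lambda}\le\frac{\lambda R}{8}.$$
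Moreover, $\ln^{-2}j\le w\le j\sigma^2/(A\Lambda)\le j$. So there are $O(\ln j)$ levels, of which at most $3\log_2\ln j+1\le5\Lambda$ are low.

(iii) For type I, $\theta/\delta=j/(w\Lambda)\ge j/(\Lambda\ln j)\ge j^{1/10}$. For types II and III, $\theta/\delta=jw^{-9/10}\ge j^{1/10}$. The second claim follows from $\Lambda\le j^{1/10}$ and from $1\le\rho\le j^{1/10}$ at high levels. The third follows from $\tau/(mR)=\tau R/(A\Lambda)$ and $\Lambda\ge1$. $\square$

By (ii), every charge is at most $\lambda/8$. Therefore Step 2 of the algorithm terminates almost surely on every stream.

**Theorem 1.** Algorithm 1 is $\varepsilon$-differentially private over infinitely many iterations. No assumption on the values of the samples is needed.

*Proof:* Fix the streams and the randomness of the other agents. Then $\mathcal O_i$ is a function of the packets of Agent $i$. We prove more by also revealing the outcomes of its tests.

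Fix a record of tests and packets up to the end of some epoch. The record determines the points $z_j$. Since different phases use independent secret variables, the density of the record under a stream $\mathcal S$ is $\prod_hp_h(\mathcal S)$, where
$$p_h(\mathcal S)=\int\pi_h(t)\,\Phi_h(t)\prod_{j\in I_h}\frac{\exp\big(-\|y_{i,j}-\hat g_j(t)\|_1/(h^2R_j)\big)}{(2h^2R_j)^d}\,dt .\tag{5}$$
Here $\pi_h$ is the density of $T_h$, and $I_h$ is the set of epochs whose packets were sent in phase $h$. The factor $\Phi_h(t)$ is the probability, over $B_h$, of the recorded test outcomes.

Write $U(t)=\sum_{j\in I_h}u_j^h(t)$. If phase $h$ is still open, then $\lambda\Phi_h(t)=(\lambda-U(t))_+$. If it ended with a failed test in epoch $J$, then
$$\lambda\Phi_h(t)=\min\{u_J^h(t),\ (\lambda-U(t))_+\}.$$

Let primes refer to an adjacent stream $\mathcal S'$. We compare the integrand for $\mathcal S$ at $t$ with that for $\mathcal S'$ at $t+1$. By Lemma 1(i),
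$$\zeta_\nu-t-2\le\zeta'_\nu-(t+1)\le\zeta_\nu-t .\tag{6}$$
Thus each charge for $\mathcal S'$ at $t+1$ lies between $e^{-2\lambda/h^2}u_j^h(t)$ and $u_j^h(t)$. In both cases above, this gives
$$\Phi_h(t)\le e^{2\lambda/h^2}\Phi_h'(t+1).$$

By (6), a layer with $\zeta_\nu\le t$ contributes zero to both gradient estimates. Any other layer contributes a difference of at most $2\delta_\nu$. Hence
$$\frac{\|\hat g_j(t)-\hat g_j'(t+1)\|_1}{R_j}\le\frac{4d}{j\ln^2j}+2u_j^h(t).$$
For large $j_0$, we have $\sum_{j\ge j_0}4d/(j\ln^2j)\le\lambda$. Also, $U(t)\le\lambda$ whenever $\Phi_h(t)>0$. At such $t$, the product in (5) therefore changes by a factor of at most $e^{3\lambda/h^2}$.

Finally, $\pi_h(t)\le e^{\lambda/h^2}\pi_h(t+1)$. Integration gives $p_h(\mathcal S)\le e^{6\lambda/h^2}p_h(\mathcal S')$, and $\sum_h6\lambda/h^2<10\lambda=\varepsilon$. This proves the privacy inequality for events that depend on finitely many epochs. The monotone class theorem extends it to all events. $\square$

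### B. Convergence analysis

Fix $z_j\in\mathcal X$. The *target* $\bar v$ of a statistic is its expectation, except for type III, where $\bar v=\min\{\rho R,\mathbb EY^\tau\}$. Lemma A.1 shows that, for large $j$, every statistic satisfies
$$\|v-\bar v\|_{L^2}\le R/j.\tag{7}$$
The next lemma bounds the total charge by means of the second moment.

**Lemma 2.** Suppose that Assumptions 2 and 3 hold. There are numbers $\eta_j$, determined by the law of $G_i$ and the known parameters, such that $\sum_{j\ge j_0}\eta_j\le\lambda/4$ and
$$\mathbb E[u_j^h(t)]\le\eta_j\qquad\text{for all fixed } z_j\in\mathcal X,\ h\ge1,\ t\ge h^3/\lambda .$$

*Proof:* Call a layer statistic *heavy* if $\theta<4\tau\,\mathbb P\{G_i>\tau\}$, and *light* otherwise. This classification does not depend on $z_j$.

Fix a channel, a type and a level $\tau$, and regard the formula for $\theta$ as a function of $j$. The ratio of its consecutive values does not depend on $\tau$. By (1), this ratio tends to $e^{-1/(2\kappa)}$, $e^{-11/(20\kappa)}$ or $e^{-9/(20\kappa)}$, according to the type. It is therefore at most $1-1/(4\kappa)$ for large $j$.

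Consequently, the thresholds over all epochs in which this statistic is heavy sum to at most $16\kappa\tau\,\mathbb P\{G_i>\tau\}$. Summing over $2d$ channels and three types, and using Lemma 1(iii), we obtain
$$\sum_{j\ge j_0}\ \sum_{\nu\text{ heavy}}\frac{\delta_\nu}{R_j}\le\frac{96\kappa d}{A}\sum_{s\in\mathbb Z}4^s\,\mathbb P\{G_i>2^s\}\le\frac{96\kappa d}{A}\cdot\frac43\sigma^2=\frac\lambda8 .\tag{8}$$

A light statistic has $\bar v\le\tau\,\mathbb P\{Y>\tau\}\le\theta/4$. By (7), Lemma 1(iii) and Chebyshev's inequality, $\mathbb P\{v>\theta/2\}\le16j^{-9/5}$. If $v\le\theta/2$, then $\zeta_\nu\le-j^{1/10}/2$, and so
$$\frac{\lambda(\zeta_\nu-t)}{h^2}\le-h-\frac{\lambda j^{1/10}}{2h^2}\le-\Big(\frac{\lambda j^{1/10}}2\Big)^{1/3}.$$
By Lemma 1(ii), the expected contribution of the light statistics to (4) is at most
$$\frac\lambda8\Big[16j^{-9/5}+\exp\big(-(\lambda j^{1/10}/2)^{1/3}\big)\Big].$$
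For large $j_0$, these terms sum to at most $\lambda/8$. Together with (8), this proves the lemma. $\square$

**Theorem 2.** If Assumptions 1–3 hold and $0<\varepsilon\le1$, then Algorithm 1 converges to $x^*$ almost surely, and
$$\limsup_{k\to\infty}\frac{\gamma_k\,\mathcal E_k}{\ln\ln\ln k}\le C_0\,\frac{\kappa d^2\sigma^2}{\mu^2\varepsilon},$$
where $C_0$ is an absolute constant.

*Proof:* We bound the number of phases, then the gradient error, and then the optimization error.

*Step 1: Phases.* Fix an agent. Condition on the history at the start of its phase $h$, including the samples of the current epoch. Consider the modified run in which the tests of this phase always pass, and let $U_\infty$ be the total charge of the phase in that run.

The variable $U_\infty$ is independent of $B_h$, and the true phase ends exactly when $U_\infty>B_h$. The first charge is at most $\lambda/8$. In every later epoch the samples are independent of $(z_j,T_h)$, so Lemma 2 applies. The conditional probability that the phase ends is therefore at most $1/8+1/4<1/2$. Hence phase $h$ is reached with probability at most $2^{1-h}$.

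Let $h_j$ be the phase in which $y_{i,j}$ is sent. Since $T_h$ is independent of the event that phase $h$ is reached,
$$\mathbb E[h_j^4]\le\sum_h2^{1-h}h^4,\qquad \mathbb E[(\lambda T_{h_j})^2]\le\sum_h2^{1-h}h^4\,\mathbb E(h+E_h)^2 .\tag{9}$$
Both bounds are absolute constants.

*Step 2: Gradient error.* Fix a channel, with targets and $\mathbb EY$ computed at the given $z_j$. Put $\bar q=\bar v_0+\sum_\nu(\bar v_\nu-\theta_\nu)_+$. By Lemma 1(ii) and (7),
$$|q(T_{h_j})-q(0)|\le\lambda T_{h_j}R/8,\qquad\|q(0)-\bar q\|_{L^2}\le R .$$
Next, compare $\bar q$ with the expectation of (2).

- Each low level loses at most $R/\Lambda$, for a total of at most $5R$.
- At a high level, type II contributes $(\mathbb EY^\tau-\rho R)_+$, and type III contributes $(\min\{\mathbb EY^\tau,\rho R\}-R/\rho)_+$. Their sum is within $R/\rho$ of $\mathbb EY^\tau$. The values of $\rho$ are at least 1 and grow by the factor $2^{1/10}$, so these losses total at most $15R$.
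- The last term of (2) has expectation at most $\sigma^2/(2\tau_{\max})\le R$.

Thus $|\bar q-\mathbb EY|\le21R$. The Laplace noise has second moment $2dR^2\,\mathbb E[h_j^4]$. By (9), there is an absolute constant $C_1$ such that
$$\|y_{i,j}-\nabla f_i(z_j)\|_{L^2}\le C_1\sqrt d\,R_j .\tag{10}$$

*Step 3: Optimization error.* The map $x\mapsto x-\nabla f(x)/L$ fixes $x^*$ and is $(1-1/\kappa)$-Lipschitz. Projection onto $\mathcal X$ is nonexpansive. By (10), the quantity $\chi_j=\|z_j-x^*\|_{L^2}$ satisfies
$$\chi_{j+1}\le(1-1/\kappa)\chi_j+C_1\sqrt d\,R_j/L,\qquad\chi_{j_0}\le r_0 .$$
Dividing by $R_{j+1}$ and using (1), we obtain, uniformly over all problems,
$$\limsup_{j\to\infty}\frac{\chi_j}{R_j}\le\frac{C_1\sqrt d/L}{e^{-1/(2\kappa)}-1+1/\kappa}\le\frac{2C_1\sqrt d}{\mu}.$$
For $k$ in epoch $j$, we have $\gamma_k\le m_{j+1}\le(e+o(1))m_j$ and $\Lambda_j/\ln\ln\ln k\to1$. Substituting $R_j^2=A\Lambda_j/m_j$ gives the stated bound. Since $\sum_j\chi_j^2<\infty$, the convergence is also almost sure. $\square$

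**Remark 4.** Corollary 1 of [1] requires $\gamma>1/2$, and Corollary 2 requires $\gamma>3/4$. The rate exponents in Theorems 4 and 7 of [1] are at most $1/2$. Under Assumptions 1–3, Theorem 2 gives the exponent $\gamma$ for every $\gamma>0$, with stronger privacy.

### C. Oracle complexity analysis

**Corollary 1.** Under the conditions of Theorem 2, as $\epsilon\to0$, Algorithm 1 reaches mean-square error $\epsilon$ with $O\big((\epsilon^{-1}\ln\ln\ln\epsilon^{-1})^{1+1/\gamma}\big)$ samples per agent.

*Proof:* By Theorem 2, it suffices to take $k^\gamma$ equal to a large multiple of $\epsilon^{-1}\ln\ln\ln\epsilon^{-1}$. The first $k$ batches contain $O(k^{1+\gamma})$ samples. $\square$

For $\gamma>1$, this is smaller than the bound of order $\epsilon^{-2}$ in Corollary 3 of [1].

## IV. Lower bounds on the convergence rate

Assume that $n\ge2$ and $\sigma\ge2\mu r_0$. Both lower bounds use the losses
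$$\ell_1(x,\xi)=\tfrac\mu2\|x\|^2-X(\xi)\,x^{(1)},\qquad \ell_i(x,\xi)=\tfrac\mu2\|x\|^2\quad(i\ge2),$$
where $X\ge0$ and the samples of Agents $2,\dots,n$ are constant.

Call the law of $\xi$ *admissible* if $\mathbb EX^2\le\sigma^2/4$ and $\mathbb EX\le n\mu r_0$. Assumptions 1 and 2 then hold with $G_1=\mu r_0+X$, and the first coordinate of $x^*$ is $\mathbb EX/(n\mu)$. The sequence $\hat y_k=n\mu\,x^{(1)}_{2,k}$ is a function of $\mathcal O_1$. For every admissible law, it satisfies
$$\mathbb E(\hat y_k-\mathbb EX)^2\le n^2\mu^2\mathcal E_k.\tag{11}$$

### A. Arbitrary algorithms

**Theorem 3.** Suppose that Assumption 3 holds, $n\ge2$, $\sigma\ge2\mu r_0$ and $0<\varepsilon\le1$. Then every $\varepsilon$-differentially private algorithm satisfies
$$\limsup_{k\to\infty}\frac{\gamma_k\,\mathcal E_k}{\ln\ln\ln k}\ge c_0\,\frac{\sigma^2}{n^2\mu^2\varepsilon},$$
where $c_0>0$ is an absolute constant.

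*Proof:* We track the total mass of a maximum of output laws, a quantity known in source coding as a Shtarkov sum [14]. Privacy keeps this mass below $e^\varepsilon$. Accuracy forces it to grow each time the sample size doubles.

*Step 1: A family of distributions.* For large integers $t$, let $\bar k_t=\max\{k:\gamma_k\le2^t\}$. Then $\gamma_{\bar k_t}\ge2^{t-1}$ and $\ln\bar k_t=\Theta(t)$. Define
$$p_t=\frac{2^{-t}}{100},\quad M_t=\lceil8(t+\ln\bar k_t)\rceil,\quad H_t=\Big\lfloor\frac{\log_4\ln t}{2}\Big\rfloor,\quad\Delta_t^2=\frac{\sigma^2H_tp_t}{10^4\,\varepsilon},$$
$$N_{t,h}=M_t4^{H_t}2^{1-h}\quad(1\le h\le H_t),\qquad N_t=\sum_hN_{t,h}.$$
For large $t$, we have $\ln\ln\ln\bar k_t\le3H_t$. It therefore suffices to derive a contradiction from the hypothesis
$$n^2\mu^2\mathcal E_{\bar k_t}\le\Delta_t^2/40\qquad\text{for all large }t.\tag{12}$$

Take $t_0$ large. Since $N_t\to\infty$ and $N_t=O(t\sqrt{\ln t})$, the series $\sum1/N_t$ diverges and its terms tend to zero. Hence there is $t_1$ with
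$$12\varepsilon\le\sum_{t=t_0}^{t_1-1}\frac1{N_t}\le\sum_{t=t_0}^{t_1}\frac1{N_t}\le14\varepsilon.\tag{13}$$

The sample $\xi$ takes the value $o$, with $X(o)=0$, or one of the values $(t,h)$ for $t_0\le t\le t_1$ and $1\le h\le H_t$, with
$$X(t,h)=\frac{\Delta_t}{H_tN_{t,h}p_t}.$$
For each $t$, consider a path of $N_t$ steps. Initially each atom $(t,h)$ has mass $M_tp_t$. Each of the first $N_{t,1}$ steps adds mass $p_t$ to $(t,1)$, each of the next $N_{t,2}$ steps adds $p_t$ to $(t,2)$, and so on.

For $s=(s_{t_0},\dots,s_{t_1})$ with $s_t\in\{0,\dots,N_t\}$, let $P_s$ be the law obtained after $s_t$ steps on path $t$ for every $t$. The remaining mass is placed on $o$. Moving $s_t$ from $0$ to $N_t$ increases $\mathbb EX$ by exactly $\Delta_t$.

The mass outside $o$ is at most $\sum_{t\ge t_0}2N_tp_t$, which tends to zero as $t_0\to\infty$. For large $t_0$, it follows that $P_s(o)\ge1/2$. By the Cauchy–Schwarz inequality, it also follows that $P_s$ is admissible whenever $\mathbb EX^2\le\sigma^2/4$.

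*Step 2: A prior and its second moment.* Choose $\omega_t\in\{1,\dots,N_t\}$ and $b_t\in\{0,1\}$ independently and uniformly, and put $s=\omega-b$. Let $W_t=\sum_hP_s(t,h)X(t,h)^2$, which depends only on $s_t$.

Atom $(t,h)$ has received a step with probability at most $2N_{t,h}/N_{t,1}$. Also, $M_t\le N_{t,h}^2/N_{t,1}$. The expected mass of this atom is therefore at most $3p_tN_{t,h}^2/N_{t,1}$. Its mass never exceeds $2p_tN_{t,h}$. Consequently,
$$\mathbb EW_t\le\frac{3\Delta_t^2}{H_tp_tN_{t,1}}\le\frac{6\sigma^2}{10^4\varepsilon N_t},\qquad \max_{s_t}W_t\le\frac{2\Delta_t^2}{H_tp_tM_t}\le\frac{\sigma^2}8,$$
where the last inequality holds for large $t_0$. By (13), $\sum_t\mathbb EW_t\le\sigma^2/16$. Markov's inequality now gives the following fact.

**(F)** For each $t$, with probability at least $1/2$ over the coordinates other than $t$, the law $P_s$ is admissible for all values of $s_t$.

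*Step 3: Comparison of streams.* Block $r$ consists of the iterations $\bar k_{r-1}<k\le\bar k_r$, except that block $t_0$ consists of all $k\le\bar k_{t_0}$. For given $s$ and $r$, define a function $\varphi=\varphi_{s,r}$ on the atoms as follows.

- For each $t\ge r$, at most two atoms $(t,h)$ are affected by changing $s_t$ by $\pm1$. On these atoms, set $\varphi=p_t/P_s(t,h)$.
- Set $\varphi(o)=2p_r/P_s(o)$.
- Set $\varphi=0$ elsewhere.

For large $t_0$, we have $\varphi\le1/M_r\le1/4$ and $\mathbb E_{P_s}\varphi\le6p_r$. Moreover,
$$|P_{s'}-P_s|\le\varphi_{s,r}P_s\quad\text{if } s'_t=s_t\text{ for }t<r\text{ and }|s'_t-s_t|\le1\text{ for }t\ge r.\tag{14}$$

Call a batch drawn from $P_s$ in block $r$ *typical* if $\Psi=\sum_l\varphi_{s,r}(\xi_l)\le1/4$. Its size is at most $2^r$, and $e^{M_r\varphi}\le1+2M_r\varphi$. Thus $\mathbb Ee^{M_r\Psi}\le e^{0.12M_r}$, and the batch is atypical with probability at most $e^{-M_r/8}$. So block $r$ contains an atypical batch with probability at most $\bar k_re^{-M_r/8}\le e^{-r}$. Put $\eta=\sum_{r\ge t_0}e^{-r}$, and take $t_0$ so large that $\eta<\varepsilon/10$.

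Now fix $(\omega,b)$ and $s=\omega-b$. For a bit vector $c=(c_{t_0},\dots,c_{t_1})$, generate a stream by drawing block $r$ independently from $P_{s^r}$, where
$$s^r_t=\omega_t-b_t\quad(t<r),\qquad s^r_t=\omega_t-c_t\quad(t\ge r).$$
Write $\mathbf y_t=(\hat y_{\bar k_{t_0}},\dots,\hat y_{\bar k_t})$. Let $\nu_t^c(\Upsilon)$ be the probability that $\mathbf y_t\in\Upsilon$ and that all batches in blocks $r\le t$ are typical, each for its own $s^r$. Let $\Pi_t^s$ be the law of $\mathbf y_t$ when all samples are drawn from $P_s$.

By (14), Lemma A.2 applies to each batch of block $r$ with $P=P_{s^r}$ and $Q=P_s$. The product of the resulting measures is supported on adjacent pairs of streams. Its first marginal is the law of the above stream restricted to typical batches. Its second marginal is dominated by the law of a stream drawn from $P_s$. Integrating the privacy inequality against this product gives
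$$\nu_t^c\le e^\varepsilon\,\Pi_t^s\qquad\text{for every }c.\tag{15}$$

*Step 4: A recursion.* Define
$$V_t(\omega,b)=\bigvee\{\nu_t^c:\ c_{t'}=b_{t'}\text{ for all }t'\ge t\},\qquad Z_t=\mathbb E\,|V_t(\omega,b)|.$$
The choice $c=b$ and (15) show that, for every event $\Upsilon$,
$$\Pi_t^s(\Upsilon)-\eta\le V_t(\Upsilon)\le e^\varepsilon\,\Pi_t^s(\Upsilon).\tag{16}$$
In particular, $1-\eta\le Z_t\le e^\varepsilon$.

Let $t<t_1$, and let $V_t'$ be $V_t$ with the bit $b_t$ flipped. Block $t+1$ is independent of $\mathbf y_t$ and of the earlier blocks. Therefore the $\mathbf y_t$-marginal of $V_{t+1}$ dominates $(1-e^{-t-1})\nu_t^c$ for every $c$ that agrees with $b$ beyond $t$.

For given $c$, the measure $\nu_t^c$ does not depend on $b_t$. The vectors with $c_t=b_t$ thus generate $V_t$, and those with $c_t\ne b_t$ generate $V_t'$. It follows that
$$|V_{t+1}|\ge(1-e^{-t-1})\,|V_t\vee V_t'| .$$
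Now $|V_t\vee V_t'|=\frac12\big(|V_t|+|V_t'|+\|V_t-V_t'\|_1\big)\le6$, and $\mathbb E|V_t'|=Z_t$. Hence
$$Z_{t+1}\ge Z_t+\tfrac12\,\mathbb E\|V_t-V_t'\|_1-6e^{-t-1}.\tag{17}$$

*Step 5: Accuracy forces growth.* Condition on all coordinates of $(\omega,b)$ other than $t$. The measure $V_t$ depends on $(\omega_t,b_t)$ only through $s_t$, so we write it as $V_t[s_t]$. The conditional mean of $\|V_t-V_t'\|_1$ is
$$\frac1{N_t}\sum_{l=1}^{N_t}\|V_t[l]-V_t[l-1]\|_1\ge\frac{\|V_t[N_t]-V_t[0]\|_1}{N_t}.$$

Suppose that the event in (F) holds. Let $\Upsilon$ be the event that $\hat y_{\bar k_t}$ is below the midpoint of the two means corresponding to $s_t=0$ and $s_t=N_t$. These means differ by $\Delta_t$. By (11), (12) and Markov's inequality, the estimate falls on the wrong side with probability at most $1/10$ under either law. By (16),
$$V_t[0](\Upsilon)-V_t[N_t](\Upsilon)\ge0.9-\eta-e/10\ge1/2 .$$
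The symmetric inequality holds on the complement of $\Upsilon$. Hence $\|V_t[N_t]-V_t[0]\|_1\ge1$, and (F) gives $\mathbb E\|V_t-V_t'\|_1\ge1/(2N_t)$.

Summing (17) and using (13), we obtain
$$1+2\varepsilon\ge e^\varepsilon\ge Z_{t_1}\ge1-7\eta+3\varepsilon .$$
This contradicts $\eta<\varepsilon/10$. So (12) is false, and the theorem follows. $\square$

**Corollary 2.** Under the conditions of Theorem 3, for fixed $n$, $d$ and $\kappa$,
$$\inf\ \limsup_{k\to\infty}\frac{\gamma_k\,\mathcal E_k}{\ln\ln\ln k}=\Theta\Big(\frac{\sigma^2}{\mu^2\varepsilon}\Big),$$
where the infimum is over all $\varepsilon$-differentially private algorithms.

*Proof:* Combine Theorems 1–3. $\square$

**Remark 5.** The triple logarithm counts dyadic levels. At epoch $j\asymp\ln k$, layers with $w<\ln^{-2}j$ have summable cost and can always be reported. Layers with $w\ge\ln j$ can be estimated with reduced sensitivity by pooling batches. About $\ln\ln j$ levels remain in between, and they must share the permitted bias. The paths in Step 1 spread a shift of the mean over a comparable number of levels.

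### B. Algorithms with additive budgets

An algorithm has an *additive budget* if there are constants $\varepsilon_k\ge0$, with $\sum_k\varepsilon_k\le\varepsilon$, that have the following property. Replacing one sample of Agent $i$ in batch $k$ alone changes the probability of any event of $\mathcal O_i$ by a factor of at most $e^{\varepsilon_k}$.

For example, take the gradient-perturbation algorithm of [1] with noise scale $\sigma_k$, and clip the gradients to a set of deterministic $\ell_1$ diameter $C_k$. Its accounting is additive, with $\varepsilon_k=C_k/(\gamma_k\sigma_k)$.

**Theorem 4.** Under the conditions of Theorem 3, every algorithm with an additive budget satisfies $\limsup_{k\to\infty}\gamma_k\mathcal E_k/\ln k=\infty$.

*Proof:* Put $S_k=\sum_{k'\le k}\varepsilon_{k'}\gamma_{k'}$, $\ c_1=1+\sigma^2/(n\mu r_0)^2$ and $p=1/(4S_k+c_1)$. Compare $X\equiv0$ with the law under which $X=\sigma/(2\sqrt p)$ with probability $p$, and $X=0$ otherwise. Both laws are admissible, and their means differ by $\sigma\sqrt p/2$.

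Switch the samples from one law to the other, one at a time. The probability of any event of $\hat y_k$ changes by at most
$$p\sum_{k'\le k}\gamma_{k'}(e^{\varepsilon_{k'}}-1)\le2pS_k\le1/2 .$$
Under one of the two laws, the error is therefore at least $\sigma\sqrt p/4$ with probability at least $1/4$. By (11), $n^2\mu^2\mathcal E_k\ge\sigma^2p/64$.

Exchanging the order of summation gives $\sum_t2^{-t}S_{\bar k_t}\le2\varepsilon$. Hence $\sum_t1/(2^t\mathcal E_{\bar k_t})<\infty$. If $\gamma_k\mathcal E_k=O(\ln k)$, then $2^t\mathcal E_{\bar k_t}=O(t)$, and this series diverges. This is a contradiction. $\square$

**Remark 6.** Theorems 3 and 4 are worst-case statements for arbitrary replacements. They do not apply to the weaker privacy notion with a fixed $C$. They also do not exclude faster rates on light-tailed subclasses.

## V. Example

Consider the distributed parameter estimation problem of [1]. Agent $i$ observes pairs $(u,y)$ with $y=u^Tx^*+\varsigma$, where $\|x^*\|\le r_0$ and the noise $\varsigma$ is centered and independent of $u$. The sampled gradient is $g_i=uu^Tx-yu$. Changing $y$ by $c$ moves this gradient by $|c|\,\|u\|_1$ in $\ell_1$ norm, so no constant $C$ covers all replacements.

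Suppose that $\mathbb E[uu^T]$ is positive definite, $\mathbb E\|u\|^4<\infty$ and $\mathbb E\varsigma^2<\infty$. Then Assumptions 1 and 2 hold with $G_i=r_0\|u\|^2+|y|\,\|u\|$. This includes the Gaussian model of [1], as well as noise with an infinite third moment.

The gradient-perturbation experiment of [1] uses $\gamma_k=\lceil(k+1)^{1.2}\rceil$. For its step sizes and noise scales, the rate formula in Theorem 7 of [1] gives $O(k^{-0.1})$. With the same sample sizes, Theorems 1 and 2 give $O(k^{-1.2}\ln\ln\ln k)$ for any fixed $\varepsilon\in(0,1]$, and they cover replacements of any size. This is a comparison of asymptotic guarantees only. The starting epoch $j_0$ required by our proofs is extremely large.

## VI. Concluding remarks

For smooth strongly convex problems satisfying Assumptions 1–3, one sample per iteration can be protected against arbitrary replacement forever, with a finite pure privacy budget. For $n\ge2$, $\sigma\ge2\mu r_0$ and $\varepsilon\le1$, the best worst-case mean-square rate that can hold at all large $k$ is $\ln\ln\ln k/\gamma_k$. Additive per-iteration accounting cannot attain this rate.

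The upper and lower constants differ by a factor of order $n^2\kappa d^2$, and the results are asymptotic. Closing this gap and obtaining useful finite-time constants are left open. The optimal rate is also not determined here when only the gradient variance at each point is bounded, without a common envelope.

## Appendix A. Lemmas

**Lemma A.1.** Under Assumptions 2 and 3, for large $j$ and every fixed $z_j\in\mathcal X$, each statistic of Section III satisfies $\|v-\bar v\|_{L^2}\le R/j$.

*Proof:* The base statistic and those of types I and II are averages of $Km$ independent variables, each bounded by the corresponding value of $G_i$. Their variance is at most $\sigma^2/(Km)=R^2\sigma^2/(A\Lambda K)$. This suffices because $K$ grows exponentially in $j$.

For type III, put $\psi=Y^\tau/\tau\in[0,1]$ and $p^*=\rho R/\tau$, so that $mp^*=j\rho^{-9}$. Let $\tilde\psi=\psi$ if $\mathbb E\psi\le p^*$, and $\tilde\psi=p^*\psi/\mathbb E\psi$ otherwise. Then $p=\mathbb E\tilde\psi\le p^*$ and $\bar v=\tau p$. Define
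$$\Gamma=\frac1K\sum_{k=1}^K\prod_{l=1}^m(1+\rho^4\tilde\psi_{k,l}),\qquad\tilde v=\frac{\tau\ln\Gamma}{m\rho^4}.$$
In the first case, $v=\min\{\rho R,\tilde v\}$ and $\bar v\le\rho R$. In the second case, $\min\{\rho R,\tilde v\}\le v\le\rho R=\bar v$. In both cases,
$$|v-\bar v|\le\min\{|\tilde v-\bar v|,\ \rho R\}.$$

We have $\mathbb E\Gamma=(1+\rho^4p)^m$. Since $\operatorname{Var}\tilde\psi\le p$,
$$\frac{\operatorname{Var}\Gamma}{(\mathbb E\Gamma)^2}\le\frac{(1+\rho^8p)^m}{K}\le\frac{e^{j/\rho}}{K}.$$
By Chebyshev's inequality, $|\Gamma/\mathbb E\Gamma-1|\le K^{-1/4}$ except with probability at most $e^{j/\rho}K^{-1/2}$. This probability is exponentially small in $j$, by (1) and $\rho\ge(\ln j)^{1/10}$.

Outside the exceptional event, the bounds $\tau/m\le R$ and $0\le x-\ln(1+x)\le x^2$ for $x\ge0$ give
$$|\tilde v-\bar v|\le\frac{2\tau K^{-1/4}}{m\rho^4}+\tau\rho^4p^2\le R\Big(2K^{-1/4}+\frac jm\Big).$$
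The last factor is also exponentially small in $j$. On the exceptional event, the error is at most $\rho R\le jR$. The lemma follows. $\square$

The next lemma couples two batches so that they differ in at most one sample, apart from a set of small probability. Coupling the samples separately would allow several differences too often for Step 3 of Theorem 3. The proof uses a discrete continuity equation.

**Lemma A.2.** Let $P$ and $Q$ be probability laws on a finite set, with $|Q-P|\le\varphi P$ for a function $0\le\varphi\le1/4$. For a sequence $x$ of length $m$, put $\Psi(x)=\sum_l\varphi(x_l)$. Then there is a measure on pairs $(x,x')$ that differ in at most one position, whose first marginal is $P^{\otimes m}\,\mathbb I\{\Psi\le1/4\}$ and whose second marginal is at most $Q^{\otimes m}$.

*Proof:* Choose a nonnegative matrix $\Omega$ with row sums $(P-Q)_+$ and column sums $(Q-P)_+$. Its diagonal is zero. Put $P_\alpha=(1-\alpha)P+\alpha Q$. If $x$ and $x'$ differ exactly in position $l$, set
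$$J(x,x')=\Omega(x_l,x'_l)\int_0^1\prod_{l'\ne l}P_\alpha(x_{l'})\,d\alpha,$$
and set $J=0$ otherwise.

Let $\mathrm{out}(x)=\sum_{x'}J(x,x')$ and $\mathrm{in}(x)=\sum_{x'}J(x',x)$. Differentiating $P_\alpha^{\otimes m}(x)$ in $\alpha$ and integrating over $[0,1]$ gives
$$Q^{\otimes m}=P^{\otimes m}-\mathrm{out}+\mathrm{in}.\tag{A.1}$$
Since $P_\alpha\le e^\varphi P$ and $(P-Q)_+\le\varphi P$, we have $\mathrm{out}\le\Psi e^\Psi P^{\otimes m}$. In particular, $\mathrm{out}\le P^{\otimes m}$ on $\{\Psi\le1/2\}$.

For each $x$ with $\Psi(x)\le1/4$, put mass $J(x,x')$ on $(x,x')$ for every $x'\ne x$, and mass $P^{\otimes m}(x)-\mathrm{out}(x)$ on $(x,x)$. The first marginal is as required. The second marginal is supported on $\{\Psi\le1/2\}$, because $\varphi\le1/4$. On that set it is at most $(P^{\otimes m}-\mathrm{out})+\mathrm{in}$, which equals $Q^{\otimes m}$ by (A.1). $\square$

## References

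[1] J. Wang and J.-F. Zhang, "Differentially private distributed stochastic optimization with time-varying sample sizes," arXiv:2310.11892, 2023.

[2] J. Chen, J. Wang, and J.-F. Zhang, "Differentially private distributed nonconvex stochastic optimization with quantized communication," arXiv:2403.18254, 2024.

[3] J. Chen, J. Wang, and J.-F. Zhang, "Differentially private gradient-tracking-based distributed stochastic optimization over directed graphs," arXiv:2501.06793, 2025.

[4] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," arXiv:1401.2596, 2014.

[5] R. F. Barber and J. C. Duchi, "Privacy and statistical risk: Formalisms and minimax bounds," arXiv:1412.4451, 2014.

[6] G. Kamath, V. Singhal, and J. Ullman, "Private mean estimation of heavy-tailed distributions," in *Proc. Conference on Learning Theory*, 2020.

[7] H. Asi, D. Liu, and K. Tian, "Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions," arXiv:2406.02789, 2024.

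[8] A. Lowy, "Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails," arXiv:2604.06492, 2026.

[9] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. ACM Symposium on Theory of Computing*, 2010.

[10] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2014.

[11] R. Rogers, A. Roth, J. Ullman, and S. Vadhan, "Privacy odometers and filters: Pay-as-you-go composition," in *Advances in Neural Information Processing Systems*, 2016.

[12] P. Jain, A. Smith, and C. Wagaman, "Time-aware projections: Truly node-private graph statistics under continual observation," in *Proc. IEEE Symposium on Security and Privacy*, 2024.

[13] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 48, 2012.

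[14] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, 1987.

[15] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," arXiv:1711.08113, 2017.
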